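\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Tail}{\textup{\#\textsc{Tail}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\P}{\mathsf{P}}

\allowdisplaybreaks

\title{\bf Total Variation Distance for I.I.D.\ Samples\\ is $\#\P$-Hard on Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

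\begin{document}

\maketitle

\begin{abstract}
We prove that the total variation distance between $P^{\otimes n}$ and $Q^{\otimes n}$ is $\#\P$-hard to compute when $P$ and $Q$ are \emph{uniformly random} distributions on $k$ points and $n$ is polynomially related to $k$.
The same holds when $P$ and $Q$ are products of $k$ Bernoulli distributions with uniformly random parameters.
Unless $\P^{\#\P}=\mathsf{BPP}$, no polynomial-time algorithm is correct on even an inverse-polynomial fraction of these inputs.
\end{abstract}

\section{Introduction}

The \emph{total variation (TV) distance} of two distributions $P$ and $Q$ on a finite set is
\[
\dtv(P,Q)=\frac12\sum_x|P(x)-Q(x)|=\sum_{x:P(x)>Q(x)}\bigl(P(x)-Q(x)\bigr).
\]
It is the advantage of the best test for telling $P$ from $Q$.
With $n$ independent samples the advantage becomes $\dtv(P^{\otimes n},Q^{\otimes n})$, a distance between product distributions on an exponentially large domain.

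Bhattacharyya, Gayen, Meel, Myrisiotis, Pavan, and Vinodchandran~\cite{BGM25} proved that the TV distance of product distributions is $\#\P$-complete.
Their hard inputs are delicate.
The parameters encode a subset product problem, and its solutions are counted through exact ties between probabilities of outcomes.
Random parameters produce no such ties, so their theorem is consistent with an efficient algorithm that is correct on almost every input.
We therefore ask:
\begin{quote}
\it
Is TV distance hard to compute for typical product distributions?
\end{quote}
We consider the task of computing $\dtv(P^{\otimes n},Q^{\otimes n})$ exactly, in two models of random input.
\begin{description}
\item[Model A.]
$P=(p_1,\dots,p_k)$ and $Q=(q_1,\dots,q_k)$ are independent and uniform among the distributions on $k$ points whose probabilities are multiples of $2^{-L}$.
\item[Model B.]
$P=\bigotimes_{j=1}^k\Bern(p_j)$ and $Q=\bigotimes_{j=1}^k\Bern(q_j)$, where the $2k$ parameters are independent and uniform among the multiples of $2^{-L}$ in $[\frac12-\sigma,\frac12+\sigma]$.
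\end{description}
Here $n$, $L$, and $\sigma$ are any functions of $k$, computable in time $\poly(k)$, such that $\sigma$ is a power of two and, for some integer constant $C\ge2$,
\[
k^{1/C}\le n\le k^C,\qquad k^2\le L\le k^C,\qquad k^{-C}\le\sigma\le\tfrac12 .
\]
In Model B, $P^{\otimes n}$ and $Q^{\otimes n}$ are Bernoulli products as in~\cite{BGM25}.
Taking $\sigma=\frac12$ gives parameters that are uniform in $[0,1]$.
Taking $\sigma=\Theta(1/\sqrt{nk})$ gives the regime in which the distance is typically bounded away from both $0$ and $1$.

We show that both problems are $\#\P$-hard on average, even for algorithms that are almost always wrong.
The usual route to such a result is to interpolate a low-degree polynomial along a random curve through a worst-case input.
That route is blocked here, because TV distance is only \emph{piecewise} polynomial.
It has exponentially many pieces, and interpolating near a random input reveals only the piece containing that input.
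Our main step is a way of moving between pieces.
It rests on the fact that the number of occurrences of a symbol among $n$ samples has a very smooth distribution.

\paragraph{Notation:}

We write $[k]=\{1,\dots,k\}$, $\N=\{0,1,\dots\}$, and $\T=\mathbb{R}/\Z$.
For $x\in\N^s$ we let $|x|=\sum_jx_j$.
For a polynomial, $\|\cdot\|_1$ is the sum of the absolute values of its coefficients.
A quantity is \emph{negligible} if it is $\exp(-\Omega(\sqrt k))$.
Size parameters are assumed to be sufficiently large.

The reductions are described using real random numbers.
These are explicit elementary functions of independent uniform variables, and they affect the computation only through comparisons and roundings.
We draw the bits of the uniform variables on demand; $\poly(k)$ bits settle each comparison or rounding, except with negligible probability.
All queries to the TV distance oracle have $L$-bit parameters.

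\section{The Average-Case Hardness of Computing TV Distance}

Recall that the permanent of $0/1$ matrices is $\#\P$-hard~\cite{Val79}.

\begin{theorem}
\label{thm:main}
Fix Model A or Model B.
There are a constant $c$ and a randomized oracle algorithm with the following property.
Let $H$ be any $m\times m$ matrix with entries in $\{0,1\}$, let $k=m^c$, and let $2^{-k^{1/10}}\le\eps\le1$.
Suppose that the oracle returns $\dtv(P^{\otimes n},Q^{\otimes n})$ with probability at least $\eps$, over a random input with parameter $k$ and its own coins.
Then, given $H$ and $\eps$, the algorithm computes $\per(H)$ with probability at least $2/3$, in time $\poly(k/\eps)$.
\end{theorem}

Thus a polynomial-time algorithm with success probability $1/\poly(k)$ would give $\P^{\#\P}=\mathsf{BPP}$.
Moreover, if the permanent requires randomized time $2^{m^{\Omega(1)}}$, then for some $\gamma>0$ no algorithm running in time $2^{k^\gamma}$ is correct on a $2^{-k^\gamma}$ fraction of the inputs.

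In Model A, the condition that $n$ and $k$ be polynomially related cannot be relaxed.
Enumerating the possible histograms of the sample takes time $(n+k)^{O(\min(n,k))}\poly(L)$, which is subexponential whenever $\min(n,k)=(n+k)^{o(1)}$.

The proof passes through an intermediate problem, which we call $\Tail$.
Let $g$ be a size parameter, and put
\[
s=g^2,\qquad \lambda=s^{32},\qquad R=3s\lambda .
\]
For a vector $x$ of nonnegative integers, let $K(x)=|x|!/\prod_jx_j!$ in Model A and $K(x)=\prod_j\binom n{x_j}$ in Model B.
An instance of $\Tail$ is a triple $I=(w,\theta,d)$ with $w\in[1,2)^{2s}$, $\theta\in[0,4R)$, and $d\in\{0,\dots,R\}$.
Its value is the integer
\[
N(I)=\sum_{\substack{x,y\in\N^s:\ |x|=g,\ |y|=d\\ w\cdot(x,y)>\theta}}K(x)K(y).
\]
Let $\mu$ be the uniform distribution on instances.

\begin{lemma}
\label{lem:tail}
Let $s^{34}\le n\le\poly(s)$.
Suppose that a subroutine computes $N(I)$ with probability at least $1-s^{-90}$ for $I\sim\mu$.
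Then the permanent of any $g\times g$ matrix $H$ with entries in $\{0,1\}$ can be computed with probability $1-o(1)$, using $\poly(s)$ time and calls to the subroutine.
\end{lemma}

\begin{proof}
Let $\nu=\Poi(\lambda)$ in Model A and $\nu=\Bin(n,\lambda/n)$ in Model B.
Let $Y$ have the law $\varphi=\nu^{\otimes s}$.
In both models, the law of $Y$ given $|Y|=d$ is proportional to $K$.
Let $X$ be independent of $Y$, with law proportional to $K$ on $\{x\in\N^s:|x|=g\}$, and write $\bar X=(1,X)$.
Put $\eta=s^{-17s}$ and $\rho=(g+1)\eta$.
For $v=(v_0,\dots,v_s)\in\T^{s+1}$ and $u\in\T^s$, define
\[
W(v,u)=\Pr_{X,Y}\bigl[\,v\cdot\bar X+u\cdot Y\in(0,\rho]\pmod 1\,\bigr].
\]
We will evaluate $W$ at random points, encode $\per(H)$ in its value at one special point, and extrapolate from the former to the latter.

\begin{claim}
\label{clm:random}
For uniform $(v,u)$, we can compute $W(v,u)$ within $2^{-s^{30}}$ with probability $1-O(s^{-24})$.
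\end{claim}

\begin{proof}
Let $w\in[1,2)^{2s}$ be congruent to $(v_1,\dots,v_s,u)$ modulo $1$.
For $d\le R$, let
\[
T_d(\theta)=\Pr\bigl[w\cdot(X,Y)>\theta\bigm||Y|=d\bigr].
\]
This is $N(w,\theta,d)$ divided by $s^{g+d}$ in Model A, and by $\binom{ns}g\binom{ns}d$ in Model B.
If $|Y|=d$, then $2\le w\cdot(X,Y)\le4R-2$.
So the conditional probability of the event defining $W$ is
\[
\sum_j\bigl(T_d(j-v_0)-T_d(j-v_0+\rho)\bigr),
\]
where $j$ ranges over the integers for which both thresholds lie in $[0,4R)$.
We combine these numbers using the known law of $|Y|$.
The omitted event $|Y|>R$ has probability at most $e^{-s\lambda}$ by the Chernoff bound.

All the queries are among the $8R(R+1)$ instances $(w,\theta,d)$ with $\theta\equiv-v_0$ or $\theta\equiv\rho-v_0$ modulo $1$.
A uniformly chosen one of these instances has law $\mu$.
Hence the probability that some answer is wrong is at most $8R(R+1)s^{-90}=O(s^{-24})$.
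\end{proof}

To define the special point, identify $[s]$ with the set of cells $(i,j)$ of $H$.
Let $a_{ij}=(g+1)^i+(g+1)^{g+j}$ if $H_{ij}=1$, and let $a_{ij}=(g+1)^{2g+1}$ otherwise.
Let $a_0=\sum_{i=1}^{2g}(g+1)^i$.
When $|x|=g$, the sum $a\cdot x=\sum_{i,j}a_{ij}x_{ij}$ has no carries in base $g+1$.
Therefore $a\cdot x=a_0$ if and only if $x$ is a permutation matrix supported on the ones of $H$.

Let $y^*=(\lambda,\dots,\lambda)$, which is a mode of $\varphi$.
Choose $t\in\T$, $u\in\T^s$, and $e\in(0,\eta)^{s+1}$ independently and uniformly, and set
\[
v^*=(-ta_0-u\cdot y^*,\ ta)+e .
\]
All $0/1$ vectors $x$ with $|x|=g$ have the same probability under $X$, and this probability is at least $g!/s^g\ge2^{-s}$.
Let $\kappa$ be its product with $\varphi(y^*)$.
Chebyshev's inequality gives $\max\nu\ge1/(7\sqrt\lambda)$, so
\begin{equation}
\label{eq:kappa}
\kappa\ge(14s^{16})^{-s}.
\end{equation}

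\begin{claim}
\label{clm:planted}
With probability $1-o(1)$, we have $|W(v^*,u)/\kappa-\per(H)|\le1/4$.
\end{claim}

\begin{proof}
Note that $v^*\cdot\bar x+u\cdot y=t(a\cdot x-a_0)+u\cdot(y-y^*)+e\cdot\bar x$.
If $a\cdot x=a_0$ and $y=y^*$, this lies in $(0,\rho]$.
Such pairs contribute exactly $\kappa\per(H)$ to $W(v^*,u)$.
For every other pair $(x,y)$, the expression is uniform in $\T$ over the choice of $(t,u)$.
So the other pairs contribute at most $\rho$ in expectation.
By \eqref{eq:kappa}, $\rho/\kappa\le(g+1)(14/s)^s=o(1)$, and Markov's inequality applies.
\end{proof}

We now randomize $v^*$ by adding integer combinations of the coordinates of $u$.
Let $M_1$ and $M_2$ be $(s+1)\times s$ matrices with independent entries, uniform in $\{0,\dots,s^6-1\}$ and in $\{0,\dots,s^{12}-1\}$, respectively.
Put $D_1=s^{14}$ and $D_2=s^2$, and define
\[
v(l_1,l_2)=v^*+(l_1M_1+l_2M_2)u
\qquad\text{for integers } D_1\le l_1\le2D_1,\quad 1\le l_2\le D_2 .
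\]
The first matrix takes long steps, and the second fills in the gaps between them.

\begin{claim}
\label{clm:uniform}
For each such $(l_1,l_2)$, the law of $(v(l_1,l_2),u)$ is within TV distance $(s+1)s^{-s/2}$ of uniform.
\end{claim}

\begin{proof}
The entries of $l_2M_2$ are smaller than $s^{14}\le l_1$.
So an entry of $M=l_1M_1+l_2M_2$ determines the corresponding entries of $M_1$ and $M_2$.
The rows of $M$ are thus independent and uniform on a set $\Lambda\subseteq\Z^s$ of size $s^{18s}$.

Given $t$ and $u$, the $s+1$ coordinates of $v(l_1,l_2)$ are independent.
The density of each is a translate of
\[
f_u=\frac1{|\Lambda|}\sum_{b\in\Lambda}f_{b,u},
\]
where $f_{b,u}$ is the uniform density on the arc $b\cdot u+(0,\eta)$.
We have $\int f_{b,u}^2=1/\eta$.
For $b\ne b'$, the point $(b-b')\cdot u$ is uniform in $\T$, so $\E_u\int f_{b,u}f_{b',u}=1$.
It follows that
\[
\E_u\int(f_u-1)^2\le\frac1{\eta|\Lambda|}=s^{-s}.
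\]
By Cauchy--Schwarz, $\E_u\int|f_u-1|\le s^{-s/2}$.
Summing over the coordinates proves the claim.
\end{proof}

\begin{claim}
\label{clm:extrapolate}
There are explicit integers $c_{l_1,l_2}$ with $\sum|c_{l_1,l_2}|\le9^{D_1}2^{D_2}$ such that, for every outcome of the random choices,
\[
\Bigl|W(v^*,u)-\sum_{l_1=D_1}^{2D_1}\sum_{l_2=1}^{D_2}c_{l_1,l_2}W(v(l_1,l_2),u)\Bigr|
\le(4/s)^{D_2}+2^{D_2}(32/s)^{D_1}.
\]
\end{claim}

\begin{proof}
For $b\in\Z^s$, let $S_b$ be the shift operator $(S_bf)(y)=f(y-b)$.
We first show that, for every integer $1\le D\le\lambda$,
\begin{equation}
\label{eq:smooth}
\|(1-S_b)^D\varphi\|_1\le\bigl(4\|b\|_1\sqrt{D/\lambda}\bigr)^D .
\end{equation}
Let $\psi=\Poi(\lambda/D)$ in Model A and $\psi=\Bin(\lfloor n/D\rfloor,\lambda/n)$ in Model B.
Its variance $V$ is at least $\lambda/(4D)$.
Its characteristic function at $z$ has modulus at most $\exp(-V(1-\cos z))$, so Fourier inversion gives $\max\psi\le V^{-1/2}$.
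Since $\psi$ is unimodal, a unit shift moves it by $2\max\psi\le4\sqrt{D/\lambda}$ in $\ell_1$.
The triangle inequality now gives $\|(1-S_b)\psi^{\otimes s}\|_1\le4\|b\|_1\sqrt{D/\lambda}$.
Finally, $\varphi$ is the convolution of $D$ copies of $\psi^{\otimes s}$ and one more probability distribution.
Applying one factor $1-S_b$ to each copy yields \eqref{eq:smooth}.

Consider the polynomials
\[
F_1(z)=\sum_{j=D_1}^{2D_1}\binom{2D_1}jz^j(1-z)^{2D_1-j},
\qquad
F_2(z)=1-(1-z)^{D_2}.
\]
Their monomials have degrees in $[D_1,2D_1]$ and in $[1,D_2]$, respectively.
Also, $\|F_1\|_1\le9^{D_1}$ and $\|F_2\|_1\le2^{D_2}$.
Let $c_{l_1,l_2}$ be the coefficient of $z_1^{l_1}z_2^{l_2}$ in $F_1(z_1)F_2(z_2)$.
Expanding $(z+(1-z))^{2D_1}=1$ shows that
\[
1-F_1(z)=(1-z)^{D_1}F_0(z),
\quad\text{where}\quad
F_0(z)=\sum_{j<D_1}\binom{2D_1}jz^j(1-z)^{D_1-j}
\]
satisfies $\|F_0\|_1\le8^{D_1}$.

Condition on $X=x$ and put $b_i=M_i^{\top}\bar x$.
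As $|\bar x|=g+1\le s$, we have $\|b_1\|_1\le s^8$ and $\|b_2\|_1\le s^{14}$.
So \eqref{eq:smooth} gives $\|(1-S_{b_i})^{D_i}\varphi\|_1\le(4/s)^{D_i}$ for $i=1,2$.
The key identity is
\[
v(l_1,l_2)\cdot\bar x+u\cdot Y=v^*\cdot\bar x+u\cdot(Y+l_1b_1+l_2b_2).
\]
It says that moving $v^*$ has the same effect as shifting $Y$.
Hence the conditional probability of the event defining $W(v(l_1,l_2),u)$ is the mass that $S_{b_1}^{l_1}S_{b_2}^{l_2}\varphi$ gives to the fixed set $\{y\in\Z^s:v^*\cdot\bar x+u\cdot y\in(0,\rho]\pmod1\}$.
The conditional error is therefore at most
\begin{align*}
\bigl\|\bigl(1-F_1(S_{b_1})F_2(S_{b_2})\bigr)\varphi\bigr\|_1
&\le\|(1-S_{b_2})^{D_2}\varphi\|_1+\|F_2\|_1\|F_0\|_1\|(1-S_{b_1})^{D_1}\varphi\|_1\\
&\le(4/s)^{D_2}+2^{D_2}(32/s)^{D_1},
\end{align*}
where we used $1-F_1F_2=(1-F_2)+F_2(1-F_1)$.
Averaging over $x$ proves the claim.
\end{proof}

There are at most $2s^{16}$ pairs $(l_1,l_2)$.
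By Claims~\ref{clm:random} and~\ref{clm:uniform}, with probability $1-o(1)$ we obtain every $W(v(l_1,l_2),u)$ within $2^{-s^{30}}$.
By Claim~\ref{clm:extrapolate} and \eqref{eq:kappa}, these values give $W(v^*,u)$ within $o(\kappa)$.
We divide by $\kappa$ and round to the nearest integer.
By Claim~\ref{clm:planted}, the result is $\per(H)$ with probability $1-o(1)$.
\end{proof}

It remains to obtain the subroutine of Lemma~\ref{lem:tail} from a TV distance oracle that is rarely correct.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g$ be a fixed power of $m$, specified in the last step.
Put $k=s^{500C}$ and $r=2\sqrt k$, and note that $n\ge s^{500}$.
Choose a prime $\pi\in[2^k,2^{k+1}]$.
Since $N(I)\le(ns)^{g+R}<\pi$, it is enough to compute $N(I)$ modulo $\pi$.

There are four steps.
We hide $r$ instances of $\Tail$ in one random pair $(P,Q)$, recover all their values with small probability, amplify the success probability, and check the result.

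\paragraph{Hiding the instances:}

Let $\xi=(p,q)$ be drawn from the continuous version of the model.
Thus $\xi$ is uniform on a product of two simplices in Model A, and on $[\frac12-\sigma,\frac12+\sigma]^{2k}$ in Model B.

The \emph{type} of a sequence of $n$ samples is the vector $x\in\N^k$ that counts the occurrences of each symbol (Model A) or the ones in each coordinate (Model B).
The log-likelihood ratio of the sequence is an affine function of its type.
Let $\ell(x)$ be this function divided by a unit $U$, where $U=1$ in Model A and $U=\sigma/8$ in Model B.
The \emph{weight} of coordinate $j$ is the coefficient of $x_j$ in $\ell$.
In the two models, respectively, define
\[
G(z)=\sum_{x:\ell(x)>0}K(x)\prod_jz_j^{x_j}
\qquad\text{and}\qquad
G(z)=\sum_{x:\ell(x)>0}K(x)\prod_jz_j^{x_j}(1-z_j)^{n-x_j},
\]
where the sums are over types.
This is an integer polynomial of degree at most $nk$, which depends on $\xi$, and
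\begin{equation}
\label{eq:piece}
\dtv(P^{\otimes n},Q^{\otimes n})=G(p)-G(q).
\end{equation}
In Model A, call a point of $\F_\pi^k$ \emph{admissible} if its coordinates sum to $1$.
In Model B, call every point admissible.

\begin{claim}
\label{clm:structure}
One can reveal partial information $\Xi$ about $\xi$ so that the following hold, except with negligible probability.
\begin{enumerate}
\item[(i)]
$\Xi$ designates $k^{0.9}$ \emph{free} coordinates, and $\Xi$ together with their weights determines $\xi$.
Given $\Xi$, these weights are independent, with explicit densities that are at least $c_0=1/600$ on $[1,3]$.
\item[(ii)]
$\Xi$ determines explicit numbers $\tau\in[1,2]$ and $o_0,\dots,o_R$ with the following property.
Let $I=(w,\theta,d)$ be an instance of $\Tail$.
Suppose that $2s+1$ given distinct free coordinates have weights $w_1,\dots,w_{2s},w_0$, where $w_0\in[1,3]$ and
\begin{equation}
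\label{eq:h}
h=-(w_0+\theta+o_d)/\tau\quad\text{is an integer.}
\end{equation}
Then $N(I)$ can be computed in polynomial time from the values of $G$ modulo $\pi$ at $\poly(k)$ explicit admissible points.
\end{enumerate}
\end{claim}

\begin{proof}
Pair each $j\le\lfloor k/4\rfloor$ with $j'=j+\lfloor k/4\rfloor$.
Reveal $q$ and all the unpaired $p_j$.
For each pair, reveal $p_j+p_{j'}$ in Model A and $(1-p_j)(1-p_{j'})$ in Model B.
Given this information, the pairs are independent.
It also determines which pairs \emph{qualify}, as defined below.
The free coordinates are the first members of the first $k^{0.9}$ qualifying pairs.
Reveal all other pairs completely.

In (ii), we divide the $2s+1$ coordinates into three \emph{groups}: the first $s$, the next $s$, and the last one.

\subparagraph{Case A: Distributions on $k$ points.}

A pair qualifies if $3\le\ln((p_j+p_{j'})/q_j)\le4$.
Write $p$ and $q$ as normalized vectors of independent exponential variables.
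Except with negligible probability, the logarithms of the two normalizing sums differ by at most $0.1$.
So by the Chernoff bound, again except with negligible probability, $\Omega(k)$ pairs qualify and there are two unpaired symbols with weights $\tau_+\in[\frac12,1]$ and $\tau_-\in[-1,-\frac12]$.

For a free $j$, the parameter $p_j$ is conditionally uniform on $[0,p_j+p_{j'}]$.
The density of its weight at $\omega\in[1,3]$ is therefore $\exp(\omega)q_j/(p_j+p_{j'})\ge\exp(-3)$.
This proves (i).

For (ii), put $\tau=\tau_+-\tau_-$, $n'=n-g-d-1$, and $o_d=n'\tau_-$.
Since $0\le w_0+\theta\le n'/2$, we have $0\le h\le n'$.
Consider a type that equals $x$, $y$, and $1$ on the three groups, where $|x|=g$ and $|y|=d$, and that equals $h$ and $n'-h$ on the symbols of weight $\tau_+$ and $\tau_-$.
The value of $\ell$ at this type is
\begin{equation}
\label{eq:threshold}
w\cdot(x,y)+w_0+o_d+h\tau=w\cdot(x,y)-\theta .
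\end{equation}
In $G$, substitute variables $\zeta_1,\zeta_2,\zeta_3$ on the three groups, $\zeta_4,\zeta_5$ on those two symbols, and $0$ elsewhere.
By \eqref{eq:threshold}, the coefficient of $\zeta_1^g\zeta_2^d\zeta_3\zeta_4^h\zeta_5^{n'-h}$ is
\[
\frac{n!}{g!\,d!\,h!\,(n'-h)!}\,N(I).
\]
The first factor is invertible modulo $\pi$.
We find the coefficient by interpolation on $[n+1]^5$.
Each evaluation point has a nonzero coordinate sum in $\F_\pi$ and $G$ is homogeneous, so each can be rescaled to an admissible point.

\subparagraph{Case B: Bernoulli products.}

Put $\alpha_j=U^{-1}\ln\frac{p_j}{q_j}$ and $\beta_j=U^{-1}\ln\frac{1-p_j}{1-q_j}$.
These have opposite signs, and
\[
\ell(x)=\sum_j\bigl(x_j\alpha_j+(n-x_j)\beta_j\bigr).
\]
A pair qualifies if $q_j$, $q_{j'}$, and $\sqrt{(1-p_j)(1-p_{j'})}$ are all within $\sigma/8$ of $\frac12$.
This has probability at least $8^{-4}$, so $\Omega(k)$ pairs qualify except with negligible probability.

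For a free $j$, the conditional density of $p_j$ is proportional to $1/(1-p_j)$ on an interval of length at most $2\sigma$.
This interval contains $[\frac12-\frac\sigma4,\frac12+\frac\sigma4]$, because
\[
\frac{(1/2-\sigma/8)^2}{1/2+\sigma/4}\ge\frac12-\sigma
\qquad\text{and}\qquad
\frac{(1/2+\sigma/8)^2}{1/2-\sigma/4}\le\frac12+\sigma .
\]
Throughout the interval, $1-p_j\ge(1-p_j)(1-p_{j'})\ge\frac16$.
So the density is at least $1/(12\sigma)$.
As $p_j$ increases from $q_j$ to $q_j+\sigma/8$, the weight $\alpha_j-\beta_j$ increases from $0$, with derivative between $32/\sigma$ and $43/\sigma$.
Its density on $[1,3]$ is therefore at least $1/516$.
This proves (i).

For (ii), call an unpaired coordinate \emph{small} if $\alpha_j,-\beta_j\in[\frac18,\frac14]$.
When $p_j>q_j$ are within $\sigma/8$ of $\frac12$, both $\alpha_j$ and $-\beta_j$ lie between $\frac{16}9$ and $\frac{16}7$ times $(p_j-q_j)/U$.
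Hence an unpaired coordinate is small with probability $\Omega(1)$, and it has weight in $[1,2]$ with probability $\Omega(1)$.
So, except with negligible probability, there are $\Omega(k)$ small coordinates and some unpaired coordinate $j^*$ has weight $\tau\in[1,2]$.
Also, all $|\alpha_j|$ and $|\beta_j|$ are $O(\sqrt k)$.
This always holds if $\sigma\le\frac14$.
If $\sigma=\frac12$, it holds unless a parameter is within $\exp(-\sqrt k)$ of $0$ or $1$.

We construct a type $x^\circ\in\{0,n\}^k$.
Set it to $0$ on the free coordinates, their partners, and $j^*$.
For a free $j$, the sum $\beta_j+\beta_{j'}$ is $O(1)$ and is determined by $\Xi$.
So these coordinates contribute a known amount, of size $O(k^{0.9})$, to $\ell(x^\circ)/n$.
Each other coordinate contributes $\alpha_j$ or $\beta_j$, as we choose.
For those that are not small, choose the sign opposite to that of the running sum.
This keeps the sum within $O(k^{0.9})$ of zero.
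Now switch the small coordinates one at a time from $\beta_j$ to $\alpha_j$.
The total moves from $-\Omega(k)$ to $\Omega(k)$ in steps of at most $\frac12$, so we can stop with $\ell(x^\circ)\in[-3n/4,-n/4]$.
Let $o_d=\ell(x^\circ)$ for all $d$.
Then $0\le h\le n$.

If we change $x^\circ$ to $x$, $y$, and $1$ on the three groups and to $h$ on $j^*$, the value of $\ell$ is again given by \eqref{eq:threshold}.
Regard $\{j^*\}$ as a fourth group.
In $G$, substitute $\zeta_i/(1+\zeta_i)$ on the $i$-th group and $x^\circ_j/n$ on every other coordinate $j$.
Multiply by $(1+\zeta_i)^n$ once for each coordinate of the $i$-th group, for $i=1,\dots,4$.
The result is a polynomial of degree at most $ns$ in each $\zeta_i$.
Its coefficient of $\zeta_1^g\zeta_2^d\zeta_3\zeta_4^h$ is $n\binom nhN(I)$, and $n\binom nh$ is invertible modulo $\pi$.
We find this coefficient by interpolation on $[ns+1]^4$.
\end{proof}

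Now let $I_1,\dots,I_r$ be independent samples from $\mu$, and draw $\Xi$ independently of them.
For each instance $(w,\theta,d)$, let $w_0$ be the unique number in $[1,1+\tau)$ satisfying \eqref{eq:h}.
Put the weights $w_1,\dots,w_{2s},w_0$ of all the instances in a queue, which has length $r(2s+1)\le k^{0.6}$.
Given $\Xi$ and the $r$ values of $d$, the entries of the queue are independent and lie in $[1,3]$.
They have explicit densities bounded by $1$; for $w_0$ the bound is $\lceil4R/\tau\rceil/(4R)\le1$.

Go through the free coordinates in order.
Let $f$ be the conditional density of the current weight, and let $f'$ be the density of the next entry of the queue.
With probability $c_0$, remove that entry and use it as the weight.
Otherwise, draw the weight from the density $(f-c_0f')/(1-c_0)$ by rejection sampling.
Once the queue is empty, draw from $f$.
(If the conclusions of Claim~\ref{clm:structure} fail, simply draw $\xi$ given $\Xi$.)

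Each weight has density $f$ given all earlier choices, so the resulting $\xi$ is uniform.
By the Chernoff bound, the queue is emptied except with negligible probability.
In that case, $N(I_1),\dots,N(I_r)$ can all be computed from the values of $G$ modulo $\pi$ at $\poly(k)$ admissible points.

\paragraph{Recovering the values:}

We use Sudan's list-decoding algorithm~\cite{Sud97}.
Given $T$ points in $\F_\pi^2$ with distinct first coordinates and a degree bound $\Delta\ge1$, it lists all polynomials of degree at most $\Delta$ that pass through at least $2\sqrt{\Delta T}$ of the points.
It runs in randomized time $\poly(T,\log\pi)$.

\begin{claim}
\label{clm:decode}
With probability at least $\eps/3$, the point $\xi$ has the following property.
Given any $\poly(k)$ admissible points, we can compute $G$ modulo $\pi$ at all of them, in time $\poly(k/\eps)$ and with success probability at least $(\eps/k)^{O(1)}$.
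\end{claim}

\begin{proof}
In Model A, parametrize $p$ and $q$ by their first $k-1$ coordinates.
The parameter domain is then a convex body of dimension $k'\in\{2k-2,2k\}$.
Partition $\mathbb{R}^{k'}$ into half-open dyadic cubes of side $2^{-\lfloor L/2\rfloor}$.
Call a cube \emph{regular} if it lies in the interior of the domain and, for every type $x$, the value $\ell(x)$ is nonzero throughout the cube.
All points of a regular cube have the same polynomial $G$.

We first show that the cube of $\xi$ is regular, except with negligible probability.
Fix a type $x$.
In Model A, choose $j$ with $x_j\ge1$ and any $i\ne j$, and condition on $q$, on $p_i+p_j$, and on the other coordinates of $p$.
Then $t=p_j/(p_i+p_j)$ remains uniform.
In Model B, condition on all parameters except $t=p_1$.
In both cases, $t$ has density at most $\poly(k)$, and
\[
U\ell(x)=e_1\ln t+e_2\ln(1-t)+\text{constant}
\]
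for nonnegative integers $e_1,e_2$ that are not both zero.
The second derivative is at most $-1$.
So the set of $t$ with $|U\ell(x)|\le\gamma$ consists of at most two intervals, each of length at most $4\sqrt\gamma$.

Take $\gamma=2^{-L/8}$.
There are at most $(n+1)^k$ types, and $L\ge k^2$.
So, except with negligible probability, $|U\ell(x)|>\gamma$ for all types $x$, and all the $p_j$ and $q_j$ lie in $[\gamma,1-\gamma]$.
Then $U\ell(x)$ varies by at most $\poly(k)2^{-L/2}/\gamma<\gamma$ over the cube of $\xi$, and the cube is regular.

A \emph{grid point} is a point of $2^{-L}\Z^{k'}$.
The number of grid points in the domain is $\binom{2^L+k-1}{k-1}^2$ in Model A and $(2^{L+1}\sigma+1)^{2k}$ in Model B.
Up to a negligible relative error, this is $2^{Lk'}$ times the volume of the domain.
Hence a uniform grid point in the cube of $\xi$ is within negligible TV distance of a random input.
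It follows that, with probability at least $\eps/3$, the cube of $\xi$ is regular and the oracle succeeds on a uniform grid point of it with probability at least $\eps/2$.
Fix such a $\xi$.

By \eqref{eq:piece}, the TV distance agrees on this cube with the polynomial $\Phi(z,z')=G(z)-G(z')$, viewed in $k'$ variables.
Dyadic rationals can be reduced modulo $\pi$.
The cube has at least $2^{L/2}$ grid points per side, so a uniform grid point of it reduces to a point of $\F_\pi^{k'}$ within negligible TV distance of uniform.
To evaluate $\Phi$ at a point of $\F_\pi^{k'}$, we query a uniform grid point of the cube congruent to it, and reduce the answer modulo $\pi$.
At a uniform point this is correct with probability at least $\eps/3$.

Let $z^\circ$ be the $0/1$ parameter vector of a point mass on an outcome that is less likely under $P$ than under $Q$.
Then $G(z^\circ)=0$, so $G(z)=\Phi(z,z^\circ)$.
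It therefore suffices to evaluate $\Phi$ at $J=\poly(k)$ given points.
Let $\Gamma:\F_\pi\to\F_\pi^{k'}$ be the curve of degree at most $J$ that passes through these points at $1,\dots,J$ and through a uniform point at $0$.
Then $\Phi\circ\Gamma$ has degree at most $\Delta=Jnk$.

Put $T=\lceil144\Delta/\eps^2\rceil$, and note that $J+T<\pi$.
Each of $\Gamma(J+1),\dots,\Gamma(J+T)$ is uniform, and we evaluate $\Phi$ at these points as above.
With probability at least $\eps/6$, at least $\eps T/6\ge2\sqrt{\Delta T}$ of the answers are correct.
In that case $\Phi\circ\Gamma$ is on the list produced by Sudan's algorithm, which has length $\poly(k/\eps)$.
We choose a random member of the list and output its values at $1,\dots,J$.
\end{proof}

We now have an algorithm $\mathcal B$ that runs in time $\poly(k/\eps)$ and returns the values of all of $r$ independent instances from $\mu$ with probability at least $\delta=(\eps/k)^{O(1)}$.
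We may assume that $\delta\le\frac12$.

\paragraph{Amplification:}

The next claim is a weak form of the uniform direct product theorem~\cite{IJKW10}.
We include a proof for our setting.

\begin{claim}
\label{clm:amplify}
Let $\gamma=\frac2r\ln\frac1\delta$.
With probability at least $\delta/r$, we can produce a subroutine that runs in time $\poly(k/\eps)$ and computes $N(I)$ with probability at least $1-8\sqrt\gamma$ for $I\sim\mu$.
\end{claim}

\begin{proof}
Make $\mathcal B$ symmetric by applying a random permutation to its inputs and undoing it on the outputs.
Let $E_j$ be the event that its first $j$ answers are correct.
Since $\Pr[E_{r/2}]\ge\delta$, some $0\le j<r/2$ satisfies
\[
\Pr[E_{j+1}\mid E_j]\ge\delta^{2/r}\ge1-\gamma .
\]
Guess this $j$.
Run $\mathcal B$ once on random instances, and store $Z=(I_1,\dots,I_j)$ along with the first $j$ answers.
With probability at least $2\delta/r$, the guess is right and $E_j$ occurs.
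We condition on this.

On input $I$, the subroutine repeatedly runs $\mathcal B$ on $Z$, then $I$, then $r-j-1$ fresh instances.
It stops at the first run that reproduces the stored answers, and returns that run's answer for $I$.
It gives up after $\lceil1/(\delta\gamma^2)\rceil$ runs.

Suppose first that $(Z,I)$ has the law of $(I_1,\dots,I_{j+1})$ given $E_j$.
Without the limit on the number of runs, the error probability is $1-\Pr[E_{j+1}\mid E_j]\le\gamma$.
By Bayes' rule, the event $\Pr[E_j\mid Z,I]<\delta\gamma$ has probability at most $\gamma$ under this law.
Outside this event, the subroutine gives up with probability at most $\exp(-1/\gamma)\le\gamma$.
So the total error probability is at most $3\gamma$.

In fact $I\sim\mu$ is independent of $Z$, so we compare the two laws.
The law of $(I_1,\dots,I_r)$ given $E_j$ has Kullback--Leibler divergence at most $\ln(1/\delta)$ from $\mu^{\otimes r}$.
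By the chain rule and convexity,
\[
\sum_{i>j}\E\Bigl[\mathrm{KL}\bigl(\mathrm{law}(I_i\mid Z,E_j)\,\big\|\,\mu\bigr)\Bigm|E_j\Bigr]\le\ln\frac1\delta .
\]
There are more than $r/2$ terms, and they are equal by symmetry, so each is at most $\gamma$.
By Pinsker's inequality, the two laws of $(Z,I)$ are within TV distance $\sqrt\gamma$.
The actual error probability, averaged over $Z$, is thus at most $3\gamma+\sqrt\gamma\le4\sqrt\gamma$.
By Markov's inequality, it is at most $8\sqrt\gamma$ with probability at least $\frac12$ over $Z$.
\end{proof}

Since $\ln(1/\delta)=O(k^{1/10})$ and $r=2\sqrt k$, we have $8\sqrt\gamma=O(k^{-1/5})\le s^{-90}$.
So Lemma~\ref{lem:tail} applies.
With probability at least $\delta/r$, we obtain a \emph{good} program, meaning one that computes the permanent of each $g\times g$ matrix over $\{0,1\}$ with probability $1-o(1)$.

\paragraph{Checking the result:}

Produce $\lceil10r/\delta\rceil$ programs independently.
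With probability at least $0.99$, one of them is good.

Lund, Fortnow, Karloff, and Nisan~\cite{LFKN92} gave an interactive proof for the value of $\per(H)$ whose honest prover runs in polynomial time with a $\#\P$ oracle.
By~\cite{Val79}, this oracle can be replaced by one for permanents of $0/1$ matrices of order $\poly(m)$.
Let $g$ be a fixed power of $m$ that bounds this order, and pad smaller matrices with an identity block.

Let each program in turn propose a value for $\per(H)$ and play the prover, answering each permanent query by a majority vote of $k$ runs.
Repeat the protocol $O(\log(r/\delta))$ times, so that with probability $0.99$ no false value is accepted from any program and the value of a good program is accepted.
Output the first accepted value.
It equals $\per(H)$ with probability at least $2/3$, and the total running time is $\poly(k/\eps)$.
\end{proof}

\section{Bibliographical Remarks}

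The closest earlier result is the worst-case theorem of~\cite{BGM25}, which was carried over to the trace distance of product quantum states in~\cite{HMNW26}.
Taking the difference of two nearby values to isolate a thin set of outcomes, as in Claim~\ref{clm:random}, is also the mechanism of~\cite{BGM25}.
To our knowledge, no average-case hardness result was known for the TV distance of product distributions.
Relative approximation, in contrast, is tractable on all inputs.
A randomized scheme appears in~\cite{FGJW23}, a deterministic one in~\cite{FLL24}, and a randomized linear-time one in~\cite{ABG26}.
So Theorem~\ref{thm:main} cannot be expected to hold for inverse-polynomial error.

Average-case $\#\P$-hardness goes back to Lipton's work on the permanent~\cite{Lip91}.
The use of curves and list decoding in Claim~\ref{clm:decode} follows~\cite{GS92,CPS99}.
Reducing finite-precision inputs modulo a prime follows the treatment of the Sherrington--Kirkpatrick partition function in~\cite{GK21}.
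Extrapolation over the reals is used for the same purpose in~\cite{AA13,BFNV19}.
In all these works, the function being computed is a single low-degree polynomial or is replaced by one.
The decoder in Claim~\ref{clm:amplify} is that of~\cite{IJKW10}, and its analysis uses a standard information-theoretic argument from parallel repetition~\cite{Raz98}.

For problems about sums of random weights, the earlier worst-case to average-case reductions that we know of start from lattice approximation problems, in the tradition of~\cite{Ajt96}.
A recent example is the hardness of random number partitioning~\cite{VV25}.
Lemma~\ref{lem:tail} starts from all of $\#\P$ instead.
Within its proof, Claim~\ref{clm:uniform} is a version of the leftover hash lemma for random sums, as in~\cite{IN96}.
The new ingredient is its combination with the extrapolation in Claim~\ref{clm:extrapolate}.

Our proof needs $n\ge k^{\Omega(1)}$ samples to obtain the smoothness bound \eqref{eq:smooth}.
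It does not cover Model B with a single sample, and we leave open whether that case is also $\#\P$-hard on average.

\end{document}
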